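# Bilevel Optimization over Nash Equilibria of General-Sum Markov Games: One Equilibrium Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

In incentive design, an upper-level (UL) designer chooses rewards and lower-level (LL) agents respond with an equilibrium. Sample complexity guarantees are known for a single agent and for regularized zero-sum Markov games, while the hardness of computing Nash equilibria seems to exclude general ones. We show that this hardness has to be overcome only once. Given an approximate equilibrium at one design, our first-order method handles every finite $N$-player Markov game, with or without regularization and with any number of equilibria. After reward bonuses of norm at most $\delta$, its output is an exact equilibrium at which no feasible direction lowers the UL objective at a rate above $\epsilon$. It takes $O(\delta^{-1}\epsilon^{-2})$ iterations and $\tilde O(\delta^{-3}\epsilon^{-4})$ samples, with polynomial dependence on the number of players. Both rates are optimal under a stochastic first-order oracle, already for $2\times2$ zero-sum games. For almost every smooth instance, and for every regularized zero-sum game, the same method reaches stationarity of the original problem, without bonuses, in $\tilde O(\epsilon^{-4})$ samples. In the worst case, both the initial equilibrium and the bonuses are necessary.

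**Table 1.** Comparison with existing methods. Here $\epsilon$ bounds the gradient norm or slope, not its square, so the $\tilde O(\epsilon^{-3})$ bound stated for PANDA reads $\tilde O(\epsilon^{-6})$.

| Method | LL problem | Regularization or monotonicity | Samples |
|---|---|---|---|
| AHO (Saxena et al., 2026) | one agent | required | $\tilde O(\epsilon^{-4})$ |
| PANDA (Zheng et al., 2026) | two-player zero-sum | required | $\tilde O(\epsilon^{-6})$ |
| Ho et al. (2026) | $N$-player static game | required | deterministic |
| **Theorem 1** (bonuses $\le\delta$) | every Markov game | not required | $\tilde\Theta(\delta^{-3}\epsilon^{-4})$ |
| **Theorem 2** (no bonuses) | almost every Markov game | not required | $\tilde O(\epsilon^{-4})$ |

## 1 Introduction

Bilevel reinforcement learning (BRL) models a designer who shapes an environment and is judged by the behavior that results. Zheng, King and Lu (2026) gave a stochastic first-order method, PANDA, for an LL consisting of two competing agents. Their game is zero-sum and entropy-regularized, so its equilibrium is unique and can be recomputed as the design changes. They also assume a lower bound on all action probabilities and a Polyak–Łojasiewicz (PŁ) condition on the penalized objective. They leave broader multi-agent settings open.

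Most incentive design problems lie in those settings. Even a zero-sum game becomes general-sum when the designer pays one player without charging the other. Equilibria then branch, jump and disappear as the design moves, and computing one is PPAD-hard. Any method that repeatedly solves the LL game inherits this hardness.

A designer, however, usually starts from a status quo in which the agents already play an equilibrium. This suggests the following question:

> *Is one equilibrium, at one design, enough to make bilevel optimization tractable over an arbitrary Markov game?*

### 1.1 Related Works

**Bilevel Reinforcement Learning.** Shen et al. (2025) introduced penalty methods for single-agent and zero-sum LL problems. For one regularized agent, Saxena et al. (2026) and Gaur et al. (2026) obtain $\tilde O(\epsilon^{-4})$ samples. PANDA is the closest result for Markov games.

**Bilevel Optimization with Games at LL.** Cui et al. (2021) and Ho et al. (2026) assume strong monotonicity. Ho et al. also follow an equilibrium branch from a warm start, provided that the game is locally strongly monotone at every local equilibrium. Shen et al. (2026) treat convex–concave LL problems. Wang et al. (2021) allow multiple equilibria but use an equilibrium oracle.

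**Complementarity Constraints.** Wang et al. (2025, 2026) bound the deterministic complexity of approximate C- and M-stationarity, notions that can admit descent directions. Nurkanović and Leyffer (2025) exclude descent directions through combinatorial subproblems.

Our method builds on several known ideas. Parameterizing equilibria by payoff perturbations goes back to Kohlberg and Mertens (1986); see also Hotz and Miller (1993) and Govindan and Wilson (2009). We use feasible starts for penalty methods (Grapiglia and Yuan, 2021), projections onto complementarity sets (Jia et al., 2023), linearized exact penalties (Cartis et al., 2011; Zuo et al., 2026), and linearized tracking of function values (Balasubramanian et al., 2022). Our genericity argument follows Scholtes and Stöhr (2001).

### 1.2 Main Contributions of This Work

We propose the Kohlberg–Mertens accumulated linearization algorithm (KOALA). It writes the equilibrium conditions so that their residual is itself a reward bonus, and it then follows their linearization. The accumulated error becomes a small change of the game, so the LL problem never has to be solved again.

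- **Every game.** To our knowledge, Theorem 1 is the first polynomial guarantee for bilevel optimization over Nash equilibria of arbitrary Markov games. It needs no uniqueness, regularization, PŁ condition or constraint qualification.
- **The original problem.** For generic games and for all regularized zero-sum games, Theorem 2 removes the bonuses and attains the single-level rate $\tilde O(\epsilon^{-4})$.
- **Optimality.** Theorem 3 matches both rates of Theorem 1. Theorem 4 shows that the problem needs exponentially many samples without the initial equilibrium, and is NP-hard without bonuses.

## 2 Bilevel Optimization over Nash Equilibria of Markov Games

### 2.1 General-Sum Markov Games at LL

The design $x$ lies in a closed convex set $X\subseteq\mathbb R^d$. The game $\mathcal M(x)$ has $N$ players, a finite state set $\mathcal S$, finite action sets $\mathcal A_i$, a transition kernel $P$, a discount $\gamma\in[0,1)$ and rewards $r_{i,x}(s,\mathbf a)$. Stationary policy profiles form a product of simplices
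$$\Pi\subset\mathbb R^n,\qquad n=|\mathcal S|\sum_i|\mathcal A_i|.$$
Norms are Euclidean or operator norms.

A *bonus* $b\in\mathbb R^n$ pays player $i$ the signed amount $b_i(s,a_i)$. Player $i$ maximizes
$$V_i^\pi(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t\Big(r_{i,x}(s_t,\mathbf a_t)+b_i(s_t,a_{i,t})+\sum_jc_{ij}\tau_jH(\pi_j(s_t))\Big)\,\Big|\,s_0=s\Big].$$
Here $H$ is entropy, $\tau_j\ge0$, $c_{ii}=1$ and $|c_{ij}|\le1$. The choice $\tau=0$ gives unregularized games. The game is *zero-sum* if $N=2$, $r_1=-r_2$ and $c_{12}=c_{21}=-1$. With $\tau_1,\tau_2>0$, this is the LL problem of Zheng et al. (2026).

The Nikaido–Isoda function and the equilibrium set are
$$g(x,\pi;b)=\max_{i,s,\pi_i'}\big[V_i^{\pi_i',\pi_{-i}}(s)-V_i^\pi(s)\big],\qquad \mathcal E_b=\{(x,\pi)\in X\times\Pi:g(x,\pi;b)=0\}.$$
We study
$$\min_{x,\pi}f(x,\pi)\quad\text{s.t.}\quad(x,\pi)\in\mathcal E_0.\tag{1}$$

**Definition 1.** A point $u\in\mathcal E_b$ is *$\epsilon$-stationary on $\mathcal E_b$* if
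$$f(u')\ge f(u)-\epsilon\|u'-u\|-o(\|u'-u\|)\qquad\text{as }u'\to u\text{ in }\mathcal E_b.$$
It is *$(\delta,\epsilon)$-stationary* if this holds for some $b$ with $\|b\|\le\delta$.

This is approximate B-stationarity. It controls every equilibrium branch through $u$, including branches on which supports change.

### 2.2 Bonus-Based Reformulation

Define the closed planar sets
$$\Gamma_0=\{(p,w):p,w\ge0,\ pw=0\},\qquad \Gamma_\tau=\{(e^{-w/\tau},w):w\in\mathbb R\}\quad(\tau>0).$$
A lifted point $z=(x,p,w,v)$ consists of a design, action weights $p\in\mathbb R^n$, action gaps $w\in\mathbb R^n$ and values $v\in\mathbb R^{N|\mathcal S|}$. Let
$$\mathcal C=\{z:x\in X,\ (p_i(s,a),w_i(s,a))\in\Gamma_{\tau_i}\text{ for all }i,s,a\}.$$
This set is nonconvex, but projection onto it splits into a projection onto $X$ and $n$ planar projections. We count each of these as one operation.

Put $Z_{is}=\sum_ap_i(s,a)$, and call $z$ *normalized* if every $Z_{is}=1$. When every $Z_{is}>0$, let $\mathcal N(z)$ replace $(p_i(s,a),w_i(s,a))$ by
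$$\big(p_i(s,a)/Z_{is},\ w_i(s,a)+\tau_i\log Z_{is}\big).$$
This operation preserves membership in $\mathcal C$. For normalized $z=(x,\pi,w,v)$, set $\varphi(z)=f(x,\pi)$ and
$$G(z)_{i,s,a}=v_i(s)-w_i(s,a)-\mathbb E\big[r_{i,x}(s,a,\mathbf a_{-i})+\gamma v_i(s')\big]-\sum_{j\ne i}c_{ij}\langle\pi_j(s),w_j(s)\rangle,\tag{2}$$
where $\mathbf a_{-i}\sim\pi_{-i}(s)$ and $s'\sim P(\cdot|s,a,\mathbf a_{-i})$. Extend $\varphi$ and $G$ to other points by composing with $\mathcal N$.

**Proposition 1.** *For every $b$, the map $z\mapsto(x,\pi)$ is a bijection from the normalized points of $\mathcal C$ with $G(z)=b$ onto $\mathcal E_b$.*

Thus every normalized point of $\mathcal C$ is an exact equilibrium, and $G$ reports the bonus that sustains it.

### 2.3 A First-Order Method

Let $K$ be the polynomial constant of Section 3.1, and set
$$\theta=\frac{\epsilon}{100K},\quad \mu=\frac{4K}{\delta},\quad \eta=\frac\theta\mu,\quad M=16K^2\mu,\quad \Lambda=M+\frac{4K^2\mu}{\eta}.$$
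The smoothed norm $\varrho(b)=\sqrt{\|b\|^2+\eta^2}-\eta$ is $1$-Lipschitz and $\eta^{-1}$-smooth.

**Step 1: Estimation and lazy correction** (lines 2–3). KOALA keeps a prediction $\hat b_t$ of the current bonus. It replaces the prediction by a measurement only when the two clearly disagree. Measurement noise therefore does not erode the progress of each iteration.

**Step 2: Linearized subproblem** (line 4). Using no further samples, it finds an approximately stationary point on $\mathcal C$ of
$$\Phi_t(z)=\langle\ell_t,z-z_t\rangle+\mu\varrho\big(\hat b_t+J_t(z-z_t)\big)+\frac M2\|z-z_t\|^2.$$

**Step 3: Joint update** (lines 5–6). The design, the policies and the predicted bonus move together.

> **Algorithm 1: KOALA**
>
> 1. Compute $z_0$ from $(x_0,\pi_0)$ by Lemma 3, and set $\hat b_0=0$. For $t=0,1,\dots$, repeat lines 2–6.
> 2. Estimate $\ell_t\approx\nabla\varphi(z_t)$ within $\theta$. Estimate $J_t\approx DG(z_t)$ and $\tilde b_t\approx G(z_t)$ within $\eta$.
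> 3. If $\|\hat b_t-\tilde b_t\|>3\eta$, set $\hat b_t\gets\tilde b_t$.
> 4. From $z^{(0)}=z_t$, iterate $z^{(k+1)}\in\mathrm{Proj}_{\mathcal C}\big(z^{(k)}-\nabla\Phi_t(z^{(k)})/(2\Lambda)\big)$ until $\|z^{(k+1)}-z^{(k)}\|\le\theta/(3\Lambda)$. Call the last point $z^+$.
> 5. Set $\xi_t=z^+-z_t$, $\ z_{t+1}=\mathcal N(z^+)$ and $\hat b_{t+1}=\hat b_t+J_t\xi_t$.
> 6. If $M\|\xi_t\|\le32\theta$, return $\hat b_{t+1}$ and the pair $u=(x,\pi)$ in $z_{t+1}$.

## 3 Theoretical Analysis of KOALA

Fix $L\ge1$.

**Assumption 1.** All $\tau_i$ and $|r_{i,x}(s,\mathbf a)|$ are at most $L$. The gradients $\nabla_xr_{i,x}(s,\mathbf a)$ on $X$ and $\nabla f$ on $X\times\Pi$ are bounded by $L$ and $L$-Lipschitz. Moreover, $f(x_0,\pi_0)-\inf f\le L$.

**Assumption 2.** A *game sample* at $(x,s,\mathbf a)$ returns $s'\sim P(\cdot|s,\mathbf a)$ and unbiased estimates of each $r_{i,x}(s,\mathbf a)$ and its $x$-gradient. A *UL sample* returns an unbiased estimate of $\nabla f(x,\pi)$. Samples are independent, and all variances are at most $L^2$.

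Below, "poly" denotes a polynomial in $n$, $L$ and $1/(1-\gamma)$ only.

### 3.1 Properties of the Reformulation

There is a constant $K=\mathrm{poly}$, with $K\ge\max\{L,2\sqrt n\}$, for which the following lemmas hold.

**Lemma 1.** *(i) If $\|b\|\le1$, the inverse of the bijection in Proposition 1 is $K$-Lipschitz.*

*(ii) Let $\bar z\in\mathcal C$ be normalized, with $\|G(\bar z)\|\le1$. On the convex set*
$$U(\bar z)=\{z:x\in X,\ p\ge0,\ \|z-\bar z\|\le1/K\},$$
*every $Z_{is}$ lies in $[\frac12,\frac32]$, and $\nabla\varphi$ and $DG$ are bounded by $K$ and $K$-Lipschitz.*

**Lemma 2.** *At such a point $\bar z$, line 2 succeeds with probability $1-\beta$ using $\mathrm{poly}\cdot\eta^{-2}\log(2/\beta)$ game samples and $\mathrm{poly}\cdot\theta^{-2}\log(2/\beta)$ UL samples.*

**Lemma 3.** *Suppose $g_{\rm init}:=g(x_0,\pi_0;0)\le K^{-2}$. With $\mathrm{poly}\cdot\eta^{-2}\log(2/\beta)$ game samples, one can compute a normalized $z_0\in\mathcal C$ such that, with probability $1-\beta$,*
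$$\max\{\|G(z_0)\|,\ |\varphi(z_0)-f(x_0,\pi_0)|\}\le K\sqrt{g_{\rm init}}+\eta.$$

### 3.2 Convergence Results of KOALA

**Theorem 1 (every game).** *Suppose Assumptions 1 and 2 hold, $\delta,\epsilon,\beta\in(0,1)$, and $\sqrt{g_{\rm init}}\le\delta/(16K)$. With probability at least $1-\beta$, KOALA stops after $\mathrm{poly}\cdot\delta^{-1}\epsilon^{-2}$ iterations. It uses*
$$\tilde O(\mathrm{poly}\cdot\delta^{-3}\epsilon^{-4})\text{ game samples},\qquad \tilde O(\mathrm{poly}\cdot\delta^{-1}\epsilon^{-4})\text{ UL samples},$$
*and polynomially many operations. Its output $(u,\hat b)$ satisfies:*

1. *$u\in\mathcal E_b$ for a bonus with $\|b\|\le\delta$ and $\|b-\hat b\|\le\delta\epsilon$.*
2. *$f(u')\ge f(u)-\epsilon\|u'-u\|$ for every $u'\in\mathcal E_b$ with $\|u'-u\|\le\delta^2\epsilon^2/\mathrm{poly}$.*
3. *$f(u)\le f(x_0,\pi_0)+\epsilon+16K^2\sqrt{g_{\rm init}}/\delta$.*

**Remark 1.** The sample bounds depend on $\sum_i|\mathcal A_i|$ rather than $\prod_i|\mathcal A_i|$. They do not involve $d$, $1/\tau_i$, a smallest action probability, or the conditioning of any equilibrium.

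**Corollary 1.** *If $\mathcal M(x_0)$ is zero-sum, regularized or not, then a $(\delta,\epsilon)$-stationary point can be found with polynomially many samples and operations, without a given equilibrium. The games at other designs may be general-sum.*

Theorem 1 solves a nearby problem. The next result shows that the same run typically solves (1) itself.

**Theorem 2 (the original problem).** *Suppose in addition that one of the following holds.*

*(a) $X$ is a polyhedron, $r$ is $C^\infty$ in $x$, and $f$ has bounded sublevel sets. The rewards are $r_{i,x}(s,\mathbf a)+\zeta_i(s,a_i)$, where $\zeta\in\mathbb R^n$ lies outside a certain Lebesgue-null set.*

*(b) $\mathcal M(x)$ is zero-sum for every $x$, and $\tau_1,\tau_2>0$.*

*Then there is $\delta_0>0$, depending on the instance but not on $\epsilon$, with the following property. If $\delta\le\delta_0$, the output in Theorem 1 is within distance $\epsilon$ of an $\epsilon$-stationary point on $\mathcal E_0$. Taking $\delta=\delta_0$ gives $O(\epsilon^{-2})$ iterations and $\tilde O(\epsilon^{-4})$ samples.*

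*In case (b) with $X=\mathbb R^d$, the hyper-objective $F(x)=f(x,\pi^*(x))$ satisfies $\|\nabla F(x)\|=O(\epsilon)$ at the output.*

**Remark 2.** In the squared-norm convention of Zheng et al. (2026), case (b) improves $\tilde O(\epsilon^{-3})$ to $\tilde O(\epsilon^{-2})$, without their PŁ condition or probability floor. We state smoothness of $f$ in the policies rather than in softmax parameters.

### 3.3 Lower Bounds

**Theorem 3 (optimal rates).** *There are absolute constants $L$ and $c>0$ such that the following holds for $\delta,\epsilon\le c$. Suppose an algorithm works in every dimension $d$ under Assumptions 1 and 2. Suppose that, from an exact equilibrium, it returns a $(\delta,\epsilon)$-stationary point with $f\le f(x_0,\pi_0)+\epsilon$, with probability at least $1-\epsilon\sqrt\delta$. Then in the worst case it queries $\Omega(\delta^{-1}\epsilon^{-2})$ distinct designs and uses $\Omega(\delta^{-3}\epsilon^{-4})$ game samples. This holds even for one-state $2\times2$ zero-sum games.*

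**Theorem 4 (both relaxations are needed).**

*(i) Without an initial equilibrium, finding a $(\delta,\epsilon)$-stationary point needs $2^{\Omega(N)}$ samples for some constant $\delta$. For two players and inverse-polynomial $\delta$, it is PPAD-hard.*

*(ii) Even with an exact initial equilibrium, it is NP-hard to find a point within distance $1/3$ of an $\epsilon$-stationary point on $\mathcal E_0$, for inverse-polynomial $\epsilon$. This holds for unregularized one-state zero-sum games with rewards affine in $x$.*

## 4 Concluding Remarks

Once one equilibrium is known, local incentive design in an arbitrary Markov game has the same worst-case dependence on $\delta$ and $\epsilon$ as in a $2\times2$ zero-sum game.

Problem (1) selects equilibria optimistically, and we do not claim that a given learning dynamic converges to the output. We give no polynomial bound on $1/\delta_0$. The sample lower bound uses noisy reward gradients, so better rates may hold when $r_x$ is known exactly. Stability constraints and function approximation are natural next steps.

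## Appendix A: Preliminaries

**Fact 1** (Hsu and Sabato, 2016). Let a Euclidean random vector have variance at most $\sigma^2$, and let $\eta\le\sigma$. Its mean can be estimated within $\eta$, with probability $1-\beta$, from $O(\sigma^2\eta^{-2}\log(2/\beta))$ independent copies. The estimator is the batch mean with the smallest median distance to the other batch means.

**Fact 2** (Carmon et al., 2020; Arjevani et al., 2023, Theorem 3). Let $\epsilon\le c\sqrt{\Delta L_h}$, for an absolute constant $c>0$. Consider randomized algorithms that achieve $\mathbb E\|\nabla h(x)\|\le\epsilon$ for every $L_h$-smooth $h$ with $h(0)-\inf h\le\Delta$, in every dimension. They need $\Omega(\Delta L_h\epsilon^{-2})$ queries to exact values and gradients. They need $\Omega(\Delta L_h\sigma^2\epsilon^{-4})$ queries to exact values and unbiased gradients of variance at most $\sigma^2$.

**Fact 3** (Babichenko, 2016; Chen et al., 2009). For some constant $\alpha>0$, randomized algorithms need $2^{\Omega(N)}$ payoff queries to find an $\alpha$-well-supported equilibrium of an $N$-player binary-action game with payoffs in $[0,1]$. For two-player games and inverse-polynomial $\alpha$, the problem is PPAD-hard.

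A vector $\nu$ is a *regular normal* to $\mathcal C$ at $z$ if $\langle\nu,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $\mathcal C$. Regular normals to a product are taken factor by factor.

## Appendix B: Proofs in Section 2

### Proof of Proposition 1

Let $p$ be a probability vector. The softmax formula for $\tau>0$, and complementary slackness for $\tau=0$, give
$$p\text{ maximizes }\langle\cdot,q\rangle+\tau H(\cdot)\text{ with value }v\iff(p_a,v-q_a)\in\Gamma_\tau\text{ for all }a.\tag{3}$$
Take $q=-w$ and $v=0$. If every $(p_a,w_a)\in\Gamma_\tau$, it follows that
$$\tau H(p)=\langle p,w\rangle,\qquad \tau H(p')\le\langle p',w\rangle\quad\text{for every probability vector }p'.\tag{4}$$
Given $(x,\pi,v)$, define
$$q_i(s,a)=\mathbb E[r_{i,x}(s,a,\mathbf a_{-i})+\gamma v_i(s')]+b_i(s,a)+\sum_{j\ne i}c_{ij}\tau_jH(\pi_j(s)).\tag{5}$$
For normalized $z\in\mathcal C$, (4) shows that $G(z)=b$ is equivalent to $w=v-q$. By (3), $v_i$ then solves the Bellman optimality equation of player $i$ against $\pi_{-i}$, and $\pi_i$ is greedy. Hence $(x,\pi)\in\mathcal E_b$ and $v=V^\pi$. In particular, $(x,\pi)$ determines $z$.

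Conversely, for $(x,\pi)\in\mathcal E_b$, set $v=V^\pi$ and $w=v-q$. Bellman optimality and (3) give $z\in\mathcal C$, and (4) gives $G(z)=b$. ∎

## Appendix C: Proofs in Section 3

### C.1 Proofs of the Lemmas

Each lemma remains true when $K$ is increased, so we may choose $K$ separately and take the maximum.

**Proof of Lemma 1.** Put $R=(L+1+NL\log n)/(1-\gamma)$. If $\|b\|\le1$, the lift of a point of $\mathcal E_b$ has $\|v\|_\infty,\|q\|_\infty\le R$, and so $\|w\|_\infty\le2R$.

(i) Take two lifts with the same $b$. Applying (4) in both directions gives
$$|\tau_jH(\pi_j'(s))-\tau_jH(\pi_j(s))|\le2R\|\pi_j'(s)-\pi_j(s)\|_1.$$
Thus the entropy terms are Lipschitz on $\mathcal E_b$, uniformly in $\tau$. The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. So the state transition matrix $P_\pi$ and the expected one-step payoff $\bar r_i$ are poly-Lipschitz on $\mathcal E_b$. The same follows for $v_i=(I-\gamma P_\pi)^{-1}\bar r_i$, then for $q$ by (5), and finally for $w=v-q$.

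(ii) We have $|Z_{is}-1|\le\sqrt n/K\le\frac12$. Hence $\mathcal N$ has polynomially bounded first and second derivatives on $U(\bar z)$, and it maps $p$ into $\Pi$.

The expectation in (2) is multilinear in the players' policies and affine in $v$. Each nonzero partial derivative in the policies is another expectation, with more actions fixed, and is bounded by $L+\|v\|_\infty$. The same reasoning bounds derivatives involving $v$ or one $x$-gradient, and the $x$-gradient is $L$-Lipschitz in $x$. The other terms of (2) are at most quadratic in bounded variables. The chain rule gives the claims for $G$ and $\varphi$.

This argument uses only $\bar x\in X$, $\bar p\in\Pi$ and the bounds on $\bar v,\bar w$. It does not use $\bar z\in\mathcal C$. ∎

**Proof of Lemma 2.** Apart from known terms, each entry of (2) and of its Jacobian is an expectation of a game sample. In that expectation one or two actions are fixed, and the others are drawn from $\pi$. Therefore $O(n^2)$ game samples give an unbiased estimate of $(G,DG)$ with polynomial total variance. One UL sample gives such an estimate of $\nabla\varphi$. Apply Fact 1. ∎

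**Proof of Lemma 3.** Take $b=0$ and $\bar v=V^{\pi_0}$. Define $q$ by (5), and set $\bar w=\bar v-q$ and $\bar z=(x_0,\pi_0,\bar w,\bar v)$. The Bellman evaluation equation gives $\langle\pi_{0,i}(s),\bar w_i(s)\rangle=\tau_iH(\pi_{0,i}(s))$. Hence $G(\bar z)=0$.

We next show that $\bar z$ is close to $\mathcal C$. Fix $(i,s)$, and write $p^0=\pi_{0,i}(s)$ and $\psi(p)=\langle p,q_i(s)\rangle+\tau_iH(p)$. Monotonicity of the Bellman operator gives $\max\psi-\psi(p^0)\le g_{\rm init}$.

Let $p^*$ maximize $\psi(p)-\frac12\|p-p^0\|^2$, and put $e=p^*-p^0$. Then $\|e\|\le\sqrt{2g_{\rm init}}$. By concavity, $p^*$ also maximizes $\psi(p)-\langle e,p\rangle$. The maximum value $v^*$ of this function satisfies $|v^*-\bar v_i(s)|\le g_{\rm init}+\|e\|$. By (3),
$$\big(p_a^*,\ v^*-q_i(s,a)+e_a\big)\in\Gamma_{\tau_i}\quad\text{for all }a.$$
It follows that $\operatorname{dist}(\bar z,\mathcal C)=O(\sqrt{ng_{\rm init}})$.

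The point $\bar z$ is a poly-Lipschitz function of the $n$ rewards and transition rows obtained by averaging over the opponents. Fact 1 estimates these while keeping the rows stochastic. This gives $\hat z$ within $\eta/\mathrm{poly}$ of $\bar z$, for any prescribed polynomial. The projection of $\hat z$ onto $\mathcal C$ lies within $\operatorname{dist}(\bar z,\mathcal C)+2\|\hat z-\bar z\|$ of $\bar z$. Let $z_0$ be its normalization. The bounds of Lemma 1(ii) hold around $\bar z$, and they give the claim after $K$ is increased. ∎

### C.2 Proof of Theorem 1

Assume for now that all estimates have their stated accuracy. Define the potential
$$\Psi(z,\hat b)=\varphi(z)+\mu\varrho(\hat b)+3\mu\|\hat b-G(z)\|.$$
By Lemma 3, its initial value satisfies
$$\Psi_0\le f(x_0,\pi_0)+4\theta+16K^2\sqrt{g_{\rm init}}/\delta\le\inf f+2K+4\theta.\tag{6}$$
Also $\Psi\ge\varphi$ and $\Psi\ge\varphi+\mu\|G\|-\theta$. Consequently,
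$$\Psi(z,\hat b)\le\Psi_0+\theta\quad\Longrightarrow\quad\|G(z)\|\le3K/\mu\le\delta.\tag{7}$$
We show by induction that $\Psi\le\Psi_0$ at the start of every iteration. By (7), Lemmas 1 and 2 then apply at $z_t$, and $\|\ell_t\|,\|J_t\|\le2K$.

**Corrections do not increase $\Psi$.** Suppose $D=\|\hat b_t-\tilde b_t\|>3\eta$. Line 3 raises $\mu\varrho(\hat b_t)$ by at most $\mu D$. It lowers the tracking error from at least $D-\eta$ to at most $\eta$. The last term of $\Psi$ therefore falls by at least $3\mu(D-2\eta)\ge\mu D$. Whether or not a correction occurs, after line 3 we have
$$\|\hat b_t-G(z_t)\|\le4\eta.\tag{8}$$

**The inner loop.** The function $\Phi_t$ is $\Lambda$-smooth. Comparing the projection with the feasible point $z^{(k)}$ gives
$$\Phi_t(z^{(k+1)})\le\Phi_t(z^{(k)})-\frac\Lambda2\|z^{(k+1)}-z^{(k)}\|^2.$$
Moreover,
$$\Phi_t(z_t+\xi)-\Phi_t(z_t)\ge-4K\mu\|\xi\|+\frac M2\|\xi\|^2\ge-\frac\mu2.$$
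So the loop takes at most $1+9\mu\Lambda/\theta^2$ steps. It ends with $\Phi_t(z^+)\le\Phi_t(z_t)$, which implies $\|\xi_t\|\le1/(2K)$. In particular, $z^+\in U(z_t)$.

At the last inner step, put $\nu=2\Lambda(z^{(k)}-z^+)-\nabla\Phi_t(z^{(k)})$. The stopping rule and the nearest-point property give
$$\|\nabla\Phi_t(z^+)+\nu\|\le\theta,\qquad\langle\nu,z'-z^+\rangle\le\Lambda\|z'-z^+\|^2\quad\text{for all }z'\in\mathcal C.\tag{9}$$

**Descent.** Write $\xi=\xi_t$. By Lemma 1(ii),
$$\varphi(z^+)\le\varphi(z_t)+\langle\ell_t,\xi\rangle+\theta\|\xi\|+\frac K2\|\xi\|^2,$$
$$\|\hat b_{t+1}-G(z^+)\|\le\|\hat b_t-G(z_t)\|+\eta\|\xi\|+\frac K2\|\xi\|^2.\tag{10}$$
Normalization changes neither $\varphi$ nor $G$. Using $\Phi_t(z^+)\le\Phi_t(z_t)$, $\mu\eta=\theta$ and $2K\mu\le M/8$, we obtain
$$\Psi(z_{t+1},\hat b_{t+1})-\Psi(z_t,\hat b_t)\le-\frac38M\|\xi\|^2+4\theta\|\xi\|.$$
If KOALA continues, the right side is at most $-256\theta^2/M$. This closes the induction and, with (6), bounds the number of iterations by
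$$T=1+\frac{3KM}{256\theta^2}=O(K^6\delta^{-1}\epsilon^{-2}).$$
In the last iteration, the right side is at most $32\theta^2/(3M)\le\theta$. So (6) gives item 3, and (7) gives $\|b\|\le\delta$ for $b=G(z^+)$.

In that iteration we also have $\|\xi\|\le\min\{1/(2K),2\eta\}$. Hence (8) and (10) give
$$\|\hat b_{t+1}-b\|\le5\eta\le\delta\epsilon.\tag{11}$$
Together with Proposition 1, this proves item 1.

**Stationarity.** Put $\lambda=\mu\nabla\varrho(\hat b_{t+1})$ and $\mathcal L=\varphi+\lambda^\top G$. Then $\|\lambda\|\le\mu$, and $\mathcal L$ is $2K\mu$-smooth on $U(z_t)$. Since $\nabla\Phi_t(z^+)=\ell_t+J_t^\top\lambda+M\xi$, (9) gives
$$\|\nabla\mathcal L(z^+)+\nu\|\le3\theta+(2K\mu+M)\|\xi\|\le39\theta.\tag{12}$$

Let $u'\in\mathcal E_b$ satisfy $\|u'-u\|\le\epsilon/(12K^2\Lambda)$. This radius is at least $\delta^2\epsilon^2/\mathrm{poly}$. Lift $u'$ by Proposition 1, and undo normalization using the factors $Z_{is}$ of $z^+$. The resulting point $z'\in\mathcal C$ has $G(z')=b$. By Lemma 1,
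$$\|z'-z^+\|\le\tfrac32K\|u'-u\|\le1/(2K),$$
so $z'\in U(z_t)$. Now (9) and (12) yield
$$\begin{aligned}
f(u')-f(u)&=\mathcal L(z')-\mathcal L(z^+)\\
&\ge-39\theta\|z'-z^+\|-2\Lambda\|z'-z^+\|^2\\
&\ge-(0.585+0.375)\,\epsilon\|u'-u\|.
\end{aligned}\tag{13}$$
This proves item 2.

**Samples.** Use fresh samples, with failure probability $\beta/(T+1)$ for the initialization and for each iteration. By the induction, Lemma 2 applies whenever all earlier estimates succeeded. A union bound gives success probability at least $1-\beta$. Multiplying the costs in Lemma 2 by $T$ gives the sample bounds. ∎

**Proof of Corollary 1.** Estimate the two-player model at $x_0$ entry by entry. Values are poly-Lipschitz in the model, uniformly over policies, and hence so is $g$. The regularized or unregularized Shapley operator is a $\gamma$-contraction, and its stage problems are convex–concave over simplices. Value iteration therefore reaches any inverse-polynomial $g_{\rm init}$ at polynomial cost. Apply Theorem 1. ∎

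### C.3 Proof of Theorem 2

Let
$$\mathcal K=\{z\in\mathcal C:\ Z_{is}\in[\tfrac12,\tfrac32]\text{ for all }i,s,\ \ \varphi(z)\le\inf f+3K,\ \ \|G(z)\|\le1\}.$$
By (6) and (7), the final point $z^+$ lies in $\mathcal K$.

**Claim.** There is $\kappa\ge1$ such that every $z\in\mathcal K$ with $\|G(z)\|\le1/\kappa$ has the following properties.

- **(R1)** $\|\lambda\|\le\kappa\|DG(z)^\top\lambda+\nu\|$ for every $\lambda$ and every regular normal $\nu$ at $z$.
- **(R2)** Some $z^\circ\in\mathcal C$ satisfies $G(z^\circ)=0$ and $\|z^\circ-z\|\le\kappa\|G(z)\|$. Each regular normal $\nu$ at $z$ is within $\kappa\|\nu\|\|G(z)\|$ of a regular normal at $z^\circ$.

*Case (a).* Partition $X$ into the relative interiors of its faces, and partition $\Gamma_0$ into the origin and two open rays. This splits $\mathcal C\cap\{Z>0\}$ into finitely many smooth manifolds, called strata. Adding $\zeta$ to the rewards subtracts $\zeta$ from $G$. By Sard's theorem, for almost every $\zeta$, zero is a regular value of the resulting $G$ on every stratum. Fix such a $\zeta$.

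Let $\bar z\in\mathcal K$ have $G(\bar z)=0$. Its stratum is locally parameterized by four kinds of move:

- translating $x$ parallel to the face of $\bar x$;
- translating $v$;
- translating the positive coordinate of each $\Gamma_0$ pair that is nonzero at $\bar z$;
- translating $w$ in each curved pair, and updating $p$ accordingly.

Write $z\oplus\sigma$ for the result of applying these moves, with parameter vector $\sigma$, to a point $z\in\mathcal C$ near $\bar z$. For $\sigma$ in a fixed small ball, $z\oplus\sigma$ stays in the stratum of $z$.

The derivative of $\sigma\mapsto G(z\oplus\sigma)$ is onto at $(\bar z,0)$, and hence uniformly onto nearby. Regular normals at $z$ are orthogonal to these two-sided moves, which gives (R1) near $\bar z$. The implicit function theorem gives a zero $z^\circ=z\oplus\sigma$ with $\|\sigma\|=O(\|G(z)\|)$. Within a stratum, the normal cones of $X$ and $\Gamma_0$ are constant, and the normal lines of the curved factors vary smoothly. This gives (R2) near $\bar z$.

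The set $\mathcal K$ is compact, because $x$, $p$, $w$ and $v$ are bounded on it. Cover the zeros of $G$ in $\mathcal K$ by finitely many such neighborhoods. On the rest of $\mathcal K$, $\|G\|$ is bounded away from zero. The claim follows.

*Case (b).* Keep $x$ fixed. The normalized variables $(\pi,v)$ have dimension $n$. We show that the derivative of $G$ in these variables is injective, and hence onto, at every zero of $G$.

At a zero, $v_2=-v_1$. At state $s$, let $A(a_1,a_2)=r_{1,x}(s,\mathbf a)+\gamma\mathbb E[v_1(s')\mid s,\mathbf a]$. Let $(\dot\pi,\dot v)$ lie in the kernel. Differentiating the equation of player 1 gives
$$\dot v_1(s)+\tau_1\frac{\dot\pi_1(a)}{\pi_1(a)}=(A\dot\pi_2)_a-\langle\dot\pi_2,w_2\rangle+\gamma\,\mathbb E[\dot v_1(s')\mid s,a].\tag{14}$$
The equation of player 2 says that $w_2-A^\top\pi_1$ is a constant vector. Averaging (14) under $\pi_1$ therefore gives $\dot v_1=\gamma P_\pi\dot v_1$, so $\dot v_1=0$. Likewise $\dot v_2=0$.

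Pair (14) with $\dot\pi_1$, and pair its counterpart with $\dot\pi_2$. When the two are added, the terms $\pm\dot\pi_1^\top A\dot\pi_2$ cancel, leaving
$$\sum_{i,a}\tau_i\dot\pi_i(a)^2/\pi_i(a)=0.$$
Thus $\dot\pi=0$.

The map $G$ depends on $x$ only through the reward table, which lies in the compact set of zero-sum tables bounded by $L$. The covering argument of case (a) applies, with this table as a parameter that is held fixed. This proves the claim.

**Removing the bonus.** Let $\delta\le1/\kappa$. By (9), the vector $\nu$ is a regular normal at $z^+$. By (R1) and (12),
$$\|\lambda\|\le\kappa(K+39\theta)\le2\kappa K\le\mu/2.$$
Since $\lambda=\mu\hat b_{t+1}/\sqrt{\|\hat b_{t+1}\|^2+\eta^2}$, this forces $\|\hat b_{t+1}\|\le\eta$. By (11), $\|G(z^+)\|\le6\eta$.

Both $\|\lambda\|$ and $\|\nu\|$ are now bounded independently of $\delta$ and $\epsilon$. Property (R2) gives a zero $z^\circ$ of $G$ within $O(\eta)$ of $z^+$, and a regular normal $\nu^\circ$ at $z^\circ$ with
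$$\|\nabla\mathcal L(z^\circ)+\nu^\circ\|\le39\theta+O(\eta).$$
Recall that $\eta=\delta\theta/(4K)$. For $\delta$ below an instance-dependent $\delta_0$, the right side is at most $40\theta$ and $\|z^\circ-z_t\|<1/K$. In addition, the pair $u^\circ\in\mathcal E_0$ given by $\mathcal N(z^\circ)$ is within $\epsilon$ of $u$.

Repeat the first-order part of (13) at $z^\circ$. It bounds the descent slope on $\mathcal E_0$ at $u^\circ$ by $60K\theta\le\epsilon$.

Finally, in case (b) the equilibrium is unique for every reward table (Zheng et al., 2026, Proposition 1). By the invertibility just shown, it is a smooth function of the table, with bounded first and second derivatives on bounded sets. Hence $\pi^*$ and $\nabla F$ are Lipschitz. For $X=\mathbb R^d$, Definition 1 gives $\|\nabla F(x^\circ)\|=O(\epsilon)$, and therefore $\|\nabla F(x)\|=O(\epsilon)$. ∎

### C.4 Proof of Theorem 3

Take $h$ as in Fact 2, with $\Delta=1/8$ and $L_h=\sigma=1/\delta$. One query lets us shift it so that $h(0)=0$. Fix a smooth nondecreasing function $\chi\le\frac12$ that is the identity on $(-\infty,\frac14]$ and constant on $[\frac12,\infty)$. Put $\bar h=\chi\circ h$.

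Wherever $h\le\frac12$, smoothness gives
$$\|\nabla h\|^2\le2L_h(h-\inf h)\le2/\delta.$$
So $\nabla\bar h$ has norm $O(\delta^{-1/2})$ and is $O(1/\delta)$-Lipschitz.

Consider the one-state game with $\gamma=0$, $\tau=0$, actions $a_i\in\{\pm1\}$, and
$$r_{2,x}=-r_{1,x}=16\delta\,a_2\big(a_1-\bar h(x)\big),\qquad f(x,\pi)=\mathbb E_{\pi_1}[a_1].$$
Assumptions 1 and 2 hold with an absolute $L$, and one query to $h$ simulates one game sample. Uniform play is an exact equilibrium at $x_0=0$, where $f=0$.

For $\|b\|\le\delta$, put $e_i=(b_i(1)-b_i(-1))/(32\delta)$, so that $|e_i|\le1/16$. The game with bonuses is a shifted matching-pennies game. Its unique equilibrium has
$$\mathbb E[a_1]=\bar h(x)-e_2,\qquad\mathbb E[a_2]=e_1.$$
A successful output has $f\le\epsilon\le1/16$. Hence $\bar h(x)\le1/8$, and $\bar h=h$ near $x$. Stationarity on the equilibrium graph gives
$$\|\nabla h(x)\|\le\epsilon\sqrt{1+\|\nabla h(x)\|^2/2},$$
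and thus $\|\nabla h(x)\|\le2\epsilon$.

Using one more query, replace the output by $0$ if $h(x)>\frac12$. Then
$$\mathbb E\|\nabla h(x)\|\le2\epsilon+\epsilon\sqrt\delta\cdot\sqrt{2/\delta}\le4\epsilon.$$
Fact 2 gives the sample bound. With an exact oracle, one query to $h$ answers all game samples at a design, so Fact 2 also gives the bound on distinct designs. ∎

### C.5 Proof of Theorem 4

**(i)** Take a one-state unregularized game that does not depend on $x$. An equilibrium with a bonus of norm at most $\delta$ is a $2\delta$-well-supported equilibrium of the original game. Apply Fact 3.

**(ii)** We reduce from Independent Set. Let $W$ be the adjacency matrix of a graph on $\{1,\dots,m\}$, and let $1\le k\le m$. The design is $x=(y,t)$, with $0\le y_i\le t\le1$. Define a full-support distribution by
$$\bar p_i=\frac{1+y_i}{4m}\quad(1\le i\le m),\qquad\bar p_0=1-\sum_{i\ge1}\bar p_i.$$
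The minimizer has rows $0,\dots,m$. The maximizer has columns $0,\dots,m$ and one extra column $*$. The payoffs, which are affine in $y$, are
$$A_{ij}=\mathbf 1[i=j]-\bar p_j,\qquad A_{i*}=-\frac1{16m^3}\sum_{l=1}^m\big(4m\mathbf 1[i=l]-1\big)(Wy)_l.$$

**The equilibria.** Against a row strategy $p$, column $j$ earns $p_j-\bar p_j$. Against $\bar p$, column $*$ earns $-y^\top Wy/(16m^3)\le0$. So the value is zero, and $\bar p$ is the unique optimal row strategy.

Since $\bar p$ has full support, a column strategy $q$ is optimal exactly when $Aq=0$. This is equivalent to
$$q_*\,y^\top Wy=0,\qquad q_i=q_0+\frac{q_*(Wy)_i}{4m^2}\quad(1\le i\le m).$$
Thus $(y,t,q_*)$ parameterizes $\mathcal E_0$ through an $O(1)$-Lipschitz map. If the support $I$ of $y$ is not independent, then $q_*=0$. Otherwise $q_*$ ranges over an interval containing $[0,\frac45]$. The parameters $(0,0,0)$ give an explicit initial equilibrium.

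**The stationary points.** Set
$$f=(k-\tfrac12)t-\omega\Big(1+\sum_iy_i\Big),\qquad\omega=4q_*(1-q_*),$$
and $\epsilon=c/m^2$ for a small absolute constant $c$. An $\epsilon$-stationary point exists by compactness. At any such point, the following hold.

1. The set $I$ is independent. Otherwise $q_*=0$ and $t>0$. The feasible direction $-(y,t)/t$ then has length at most $\sqrt{m+1}$ and lowers $f$ at rate at least $\frac12$.
2. Moving $q_*$ toward $\frac12$ is feasible and lowers $f$ at rate at least $8|q_*-\frac12|$. Hence $|q_*-\frac12|=O(\epsilon)$, so $q_*<\frac45$ and $\omega\ge1-1/(8m)$.
3. For an independent set $I'$, the derivative of $f$ along $(\mathbf 1_{I'},1)$ is $k-\frac12-\omega|I'|$. This is at most $-\frac14$ if $|I'|\ge k$, and at least $\frac14$ otherwise.

Suppose $t>0$. Then $y_i=t$ for every $i\in I$, since otherwise raising $y_i$ lowers $f$ at rate $\omega$. Moving along $\pm(\mathbf 1_I,1)$ now shows that $|I|\ge k$ and $t=1$.

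Suppose $t=0$. Then $(\mathbf 1_{I'},1)$ is a feasible direction for every independent set $I'$, so no such set has size at least $k$.

Therefore every $\epsilon$-stationary point has $t=1$ if the graph has an independent set of size $k$, and $t=0$ otherwise. Any point within distance $1/3$ of one decides the instance. ∎
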